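# Limits of Counterfactual Plan Corrections under Distributional Ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual plan offers several ways to overturn the decision of a linear classifier. When the future parameters are known only through two moments, Bui, Nguyen and Nguyen (2022) certify a plan by its worst-case probability $L^\star$ of joint validity. To raise $L^\star$, they move $K$ counterfactuals, one at a time, to the largest Mahalanobis margin within a Euclidean ball. We determine how much corrections of this kind can *increase* the risk $1-L^\star$. First, if the moments are known exactly and the whole plan is corrected, the worst-case factor is exactly $(1+\sqrt K)^2/4$. Moreover, every procedure that gives each counterfactual a constant fraction of its best margin can turn $L^\star=1-O(1/K)$ into $L^\star=0$. We then show that holding the expected scores fixed reduces the factor to $(1+o(1))\pi^{-2}\ln^2\min\{K,d,\ln\kappa\}$ for every Gelbrich radius, where $d$ is the dimension and $\kappa$ is the condition number of the covariance matrix. This factor, including its constant, is asymptotically optimal among deterministic rules that treat the counterfactuals separately and reach the best margin available at the same expected score.

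## 1 Introduction

When a model turns down a loan or a university application, the applicant would like to know what to change. A counterfactual explanation answers with a nearby input that the model accepts (Wachter et al., 2017; Ustun et al., 2019). The institution rarely knows which changes are easy for the applicant, so it is common to offer several counterfactuals, which together form a plan (Russell, 2019; Mothilal et al., 2020).

The model may be retrained before the applicant returns. Upadhyay et al. (2021) protect a counterfactual against bounded parameter changes, and Nguyen et al. (2023) against an ambiguous parameter distribution. More recently, Turbal et al. (2025) use an ellipsoid of near-optimal models, and Jabbari (2026) uses a finite set of competing models. Jiang et al. (2024) survey the area.

These methods concern a single counterfactual. The closest work to ours is Bui et al. (2022), who treat whole plans. They compute the worst-case probability $L^\star$ that all counterfactuals stay valid. To raise it, they propose the *Mahalanobis Improvement correction*, which makes each of $K$ counterfactuals as safe as possible on its own. This heuristic does well in their experiments, but to our knowledge no bound on its effect on $L^\star$ has been published.

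There is a reason for caution. Suppose that all options offered to a student lean on the same test score. They then fail together, and the plan is about as safe as one option. If a correction makes each option lean on its own feature, every option may become safer while the plan acquires many ways to fail. Recomputing $L^\star$ would detect this outcome, but it would not tell us whether another correction could obtain the individual gains safely.

**Contributions.** We study the factor by which a correction can multiply the risk $1-L^\star$. Our results are

1. the exact worst-case factor of the Mahalanobis correction under known moments. It is linear in $K$. Linear growth is unavoidable for any procedure that attains the Mahalanobis margins up to a constant.
2. a repair by one linear constraint on the expected score. For every Gelbrich radius, it reduces the factor to order $\ln^2\min\{K,d,\ln\kappa\}$.
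3. a matching lower bound for all deterministic rules that correct the counterfactuals separately and attain a fixed fraction of the best margin at the same expected score. When this margin is attained in full, the optimal constant is $1/\pi^2$.

Section 2 prepares the tools, Section 3 gives the first result, and Section 4 gives the other two. Proofs are deferred to Appendix A.

**General setup.** A classifier $\theta\in\mathbb R^d$ accepts $x$ if $\theta^\top x\ge0$. The future parameter $\tilde\theta$ has nominal mean $\hat\mu$ and nominal covariance $\hat\Sigma\succ0$, whose condition number is $\kappa$. The *expected score* and the *margin* of $x$ are
$$m(x)=\hat\mu^\top x,\qquad r(x)=m(x)/\|\hat\Sigma^{1/2}x\|.$$
A plan is a family $\{x_j\}_{j\in[J]}$. A correction moves $K\le J$ of its members by at most $\Delta>0$ each. Throughout, we assume that $m(x_j)>0$ and $\Delta<\|x_j\|$ for all $j$. Thus the mean classifier strictly accepts the plan, and no counterfactual can be moved to the origin.

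**Definition 1.1 (Mahalanobis correction).** The Mahalanobis correction of $x$ is a maximizer of $r(z)$ subject to $\|z-x\|\le\Delta$. We write $r^{\rm M}(x)$ for the maximum.

This is the point computed by the conic program in Bui et al. (2022, Theorem 3.1).

**Notations.** Vector norms are Euclidean, $e_i$ is a coordinate vector, and $[J]=\{1,\dots,J\}$. We write $\mathbb Q\sim(\mu,\Sigma)$ if $\mathbb Q$ has mean $\mu$ and covariance $\Sigma$. A prime marks quantities of the corrected plan.

## 2 Risk Bounds of Counterfactual Plans

The Gelbrich distance $\mathbb G$ between two mean–covariance pairs is the type-2 Wasserstein distance between the corresponding Gaussians (Gelbrich, 1990). By Bhatia et al. (2019, Theorem 1),
$$\mathbb G^2\big((\mu,\Sigma),(\hat\mu,\hat\Sigma)\big)=\|\mu-\hat\mu\|^2+\min_{O\text{ orthogonal}}\|\Sigma^{1/2}-\hat\Sigma^{1/2}O\|_F^2. \tag{1}$$
For $\rho\ge0$, let $\mathbb B$ contain all distributions whose moments are within distance $\rho$ of $(\hat\mu,\hat\Sigma)$. The *risk* of a plan is
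$$R=\sup_{\mathbb Q\in\mathbb B}\mathbb Q\big(x_j^\top\tilde\theta\le0\text{ for some }j\big).$$
By Bui et al. (2022, Theorem 2.2), $R=1-L^\star$. We call $R'/R$ the *loss* of a correction.

**Exact formula.** The next lemma restates the duality behind generalized Chebyshev bounds (Vandenberghe et al., 2007). Its variables play the role of the scaling parameters of Zymler et al. (2013).

**Lemma 2.1 (Affine certificates).** If $\rho=0$, then
$$R=\inf_{t\in\mathbb R_+^J}\ \sup_{\mathbb Q\in\mathbb B}\ \mathbb E_{\mathbb Q}\max_j\,(1-t_jx_j^\top\tilde\theta)^2 .$$

**Two-sided bound.** For general $\rho$, we compare the risk with a norm.

**Definition 2.2 (Width).** The width of a finite family of vectors is
$$N(\{v_j\})=\sup\Big\{\big(\mathbb E\max_j(v_j^\top\zeta)^2\big)^{1/2}:\ \zeta\text{ a random vector with }\mathbb E\zeta\zeta^\top\preceq I\Big\}.$$

For $m(x)>0$, put $a(x)=\hat\Sigma^{1/2}x/m(x)$, so that $\|a(x)\|=1/r(x)$. For a plan, define
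$$a_j=a(x_j),\qquad N=N(\{a_j\}),\qquad h=\max_j\frac{\|x_j\|}{m(x_j)},\qquad W=\max\{N,\rho h\}.$$

**Proposition 2.3 (Risk and width).** For every $\rho\ge0$, we have $\dfrac{W}{1+W}\le\sqrt R\le N+\rho h$.

Because $\min\{1,\Lambda W\}\le(\Lambda+1)W/(1+W)$, it follows that
$$N'+\rho h'\le\Lambda W\quad\Longrightarrow\quad R'\le(\Lambda+1)^2R. \tag{2}$$

## 3 Corrections that Maximize the Margin

### 3.1 Exact Loss of the Mahalanobis Correction

The Mahalanobis correction never lowers a margin. The next theorem shows what it can nevertheless do to the plan.

**Theorem 3.1 (Exact loss).** Let $\rho=0$ and $1\le K\le J$. Over all instances with $J$ counterfactuals, in any dimension, and all choices of the $K$ to be corrected, the Mahalanobis correction satisfies
$$\sup\frac{R'}{R}=\begin{cases}(1+\sqrt K)^2/4&\text{if }K=J\text{ or }K\ge9,\\ 1+K/3&\text{otherwise.}\end{cases}$$

Bui et al. (2022) select the counterfactuals with the $K$ largest values $\lambda_j^\star$ in their semidefinite program. Our examples follow this selection for a suitable optimal solution. For the sizes $J=5$ and $K=3$ used in their experiments, the supremum is $2$.

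### 3.2 Approximate Margins

One may hope to avoid the linear loss by settling for part of the margin and coordinating the moves. A constant-factor concession is not enough.

**Theorem 3.2 (Collapse).** Let $\rho\ge0$, $C\ge1$ and $J=K\ge100C^2$. There is an instance with $d=K+2$, diagonal $\hat\Sigma$ and $\kappa=(36C)^2K$ such that

1. the given plan has $L^\star\ge1-100C^2/K$;
2. every plan with $\|x_j'-x_j\|\le\Delta$ and $r(x_j')\ge r^{\rm M}(x_j)/C$ for all $j$ has $L^\star=0$.

For $\rho=0$, the order $K/C^2$ of this loss is optimal. Indeed, apply the Mahalanobis correction only where $r(x_j)<r^{\rm M}(x_j)/C$. Each corrected vector then has $\|a_j'\|\le N/C$. Hence $N'^2\le(1+K/C^2)N^2$, and (2) applies.

## 4 Corrections that Protect the Expected Score

In the examples behind Section 3, a counterfactual gains margin by giving up most of its expected score. We now forbid this trade.

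### 4.1 Upper Bound

The *guarded correction* adds the constraint $m(z)\ge m(x)$ to Definition 1.1. The *score-preserving correction* adds $m(z)=m(x)$, and we write $r^{=}(x)$ for its margin. Both are obtained as $x'=v/t$ from
$$\min\big\{v^\top\hat\Sigma v:\ \|v-tx\|\le\Delta t,\ \hat\mu^\top v=1,\ t\,\hat\mu^\top x\le1\big\},$$
with equality in the last constraint for the score-preserving correction. That constraint is the only change to the original conic program. Put
$$\Gamma=3+\frac1\pi\ln\big(1+\min\{K,d,\ln\kappa\}\big).$$

**Theorem 4.1 (Upper bound).** Let $\rho\ge0$, and let any $K$ of the $J$ counterfactuals be corrected.

1. The score-preserving correction has loss at most $(\Gamma+3)^2$.
2. The guarded correction has loss at most $(3\Gamma+4)^2$.
3. If the Mahalanobis correction gives $m(x_j')\ge\eta\,m(x_j)$ for all $j$, with $0<\eta\le1$, then its loss is at most $(3\Gamma+4)^2/\eta^2$.

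For example, if $\kappa\le10^{16}$, the first bound is below $52$ for all $K$ and $d$.

**Geometric intuition.** The score-preserving correction multiplies $a_j$ by a ridge filter $\nu_j(\nu_jI+S)^{-1}$. The matrix $S$ is common to the plan, but the threshold $\nu_j$ varies with $j$. When the eigenvalues of $S$ are far apart, these filters cut a vector into its partial sums. The ambiguity set makes the whitened coordinates of $\tilde\theta$ uncorrelated without making them independent. This is the setting of the Rademacher–Menshov inequality, whose factor is a squared logarithm.

We rely on classical work here. Kwapień & Pełczyński (1970) connect that inequality with triangular truncation, whose norm is asymptotic to $\pi^{-1}\ln n$ (Angelos et al., 1992). Davies (1988) studies the related multiplier $(\nu-s)/(\nu+s)$, and Kim et al. (2026) use Schur multiplier bounds for spectral filters in regression.

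### 4.2 Lower Bound

Leaving the plan unchanged has loss $1$, so a lower bound must require some progress.

**Definition 4.2 (Separable rule).** A separable rule is a deterministic map from $(x_j,j,J,\hat\mu,\hat\Sigma,\rho,\Delta)$ to a point $x_j'$ with $\|x_j'-x_j\|\le\Delta$. For $C\ge1$, it is *$C$-effective* if it always achieves $r(x_j')\ge r^{=}(x_j)/C$.

The three corrections above are separable and $1$-effective. We assume no continuity, symmetry or computational efficiency of a rule.

**Theorem 4.3 (Lower bound).** Fix $C\ge1$ and $\rho\ge0$. For $n\ge3$, let
$$B=\lceil2n(C^2-1)\rceil,\qquad M=(B+1)\lceil\ln^3n\rceil .$$
For every $C$-effective separable rule, there is an instance with $J=K=nM$, $d\le2K$, diagonal $\hat\Sigma$ and $\ln\kappa=O(n\ln n)$ on which
$$\frac{R'}{R}\ge(1-o(1))\frac{\ln^2n}{\pi^2}\qquad(n\to\infty).$$
The same instance admits a correction with loss at most $1+o(1)$ and margins at least $r^{\rm M}(x_j)/\sqrt2$. The error terms do not depend on the rule.

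Thus, for $C\ge\sqrt2$, the loss on these instances comes from treating the counterfactuals separately. Each counterfactual mixes features shared across the plan with features of its own. The rule must remove much of the former, and it cannot tell the two kinds apart.

Let $\mathrm{Loss}_C(K,d,\kappa)$ be the infimum, over $C$-effective separable rules, of the worst-case loss with at most $K$ corrected counterfactuals, dimension at most $d$ and condition number at most $\kappa$.

**Corollary 4.4 (Optimal loss).** Fix $\rho\ge0$. As $\min\{K,d,\ln\kappa\}\to\infty$,
$$\mathrm{Loss}_1(K,d,\kappa)=\frac{1+o(1)}{\pi^2}\,\ln^2\min\{K,d,\ln\kappa\},$$
and the score-preserving correction attains this value asymptotically. For fixed $C>1$,
$$\frac{1-o(1)}{\pi^2}\,\ln^2\min\{\sqrt K,\sqrt d,\ln\kappa\}\ \le\ \mathrm{Loss}_C(K,d,\kappa)\ \le\ \mathrm{Loss}_1(K,d,\kappa).$$

## 5 Conclusion

Making every counterfactual safer can make a plan much less safe. Pursuing the best margins costs a factor linear in $K$ in the worst case, however the moves are coordinated. Pursuing the best margins at fixed expected scores costs a squared logarithm, and no separable rule does asymptotically better. A loss of order $\ln^2K$ requires extreme conditioning, since the loss is also $O((\ln\ln\kappa)^2)$.

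These results concern the worst-case bound $L^\star$ and Euclidean perturbation balls. They do not contradict the empirical gains reported by Bui et al. (2022). We have not determined the exact factor of Theorem 3.1 for $\rho>0$. For $C>1$, the constants in Corollary 4.4 agree in terms of $\kappa$ but leave a factor of four in terms of $K$ and $d$.

## A Proofs

We use the following immediate properties of the width.

- It is a rotation-invariant norm on $J$-tuples, and repeating a vector does not change it.
- It does not increase when vectors are deleted or multiplied by scalars in $[-1,1]$.
- Its square is subadditive under unions, and $N(\{v\})=\|v\|$.

Taking $\zeta=\sqrt J\,u_j$ with $j$ uniform in $[J]$ also gives
$$N(\{v_j\})^2\ge\sum_j(v_j^\top u_j)^2\qquad\text{whenever}\quad\sum_ju_ju_j^\top\preceq I. \tag{3}$$

### A.1 Proofs of Section 2

We need the following duality theorem (Isii, 1962; see also Bertsimas & Popescu, 2005).

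**Theorem A.1 (Moment duality).** Let $\Sigma\succ0$ and let $E\subseteq\mathbb R^d$ be closed. Then $\sup_{\mathbb Q\sim(\mu,\Sigma)}\mathbb Q(E)$ equals the infimum of $\mathbb E\,q(\tilde\theta)$ over polynomials $q\ge\mathbf 1_E$ of degree at most two. The expectation is determined by $(\mu,\Sigma)$.

*Proof of Lemma 2.1.* If $x_j^\top\theta\le0$, then $(1-t_jx_j^\top\theta)^2\ge1$. Hence $R$ is at most the infimum.

Conversely, let $\bar R>R$. Theorem A.1 gives a quadratic $q\ge0$ with $\mathbb Eq\le\bar R$ and $q\ge1$ on each half-space $\{x_j^\top\theta\le0\}$. Since $q$ is nonnegative, we can write $q(\theta)=\|A\theta+b\|^2$. It attains its minimum $c_j\ge1$ over the $j$th half-space at some $\theta_j$, because an affine image of a polyhedron is closed. Define
$$f_j(\theta)=(A\theta_j+b)^\top(A\theta+b)/c_j .$$
Cauchy–Schwarz gives $f_j^2\le q/c_j\le q$. The optimality conditions at $\theta_j$ give $\nabla f_j=-t_jx_j$ with $t_j\ge0$ and $t_jx_j^\top\theta_j=0$. As $f_j(\theta_j)=1$, we obtain $f_j(\theta)=1-t_jx_j^\top\theta$. Therefore $\mathbb E_{\mathbb Q}\max_jf_j^2\le\bar R$ for all $\mathbb Q\in\mathbb B$. ∎

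*Proof of Proposition 2.3.* For the upper bound, let $\mathbb Q\sim(\mu,\Sigma)$ belong to $\mathbb B$. Write $\tilde\theta=\mu+\Sigma^{1/2}\xi$ with $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top\preceq I$. By (1),
$$\tilde\theta-\hat\mu=\hat\Sigma^{1/2}O\xi+\delta,\qquad\mathbb E\|\delta\|^2\le\rho^2 .$$
If some $x_j^\top\tilde\theta\le0$, then $\max_j|a_j^\top O\xi|+h\|\delta\|\ge1$. The inequalities of Markov and Minkowski give $\sqrt R\le N+\rho h$.

For the lower bound, first let $\rho=0$. We may assume $R<\bar R<1$ and take $q$ and $f_j$ from the previous proof. In the variable $\xi=\hat\Sigma^{-1/2}(\theta-\hat\mu)$,
$$f_j=\alpha_j-(1-\alpha_j)a_j^\top\xi,\qquad q=q_0+g^\top\xi+\xi^\top P\xi,$$
where $\alpha_j=\mathbb Ef_j\le\sqrt{\bar R}$, $P\succeq0$ and $q_0+\operatorname{Tr}P\le\bar R$. Averaging $f_j^2\le q$ over $\xi=\pm\zeta$ yields
$$(1-\alpha_j)^2(a_j^\top\zeta)^2\le q_0+\zeta^\top P\zeta .$$
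Thus $(1-\sqrt{\bar R})N\le\sqrt{\bar R}$. Letting $\bar R\downarrow R$ gives $\sqrt R\ge N/(1+N)$.

This bound persists for $\rho>0$, since $\mathbb B$ grows with $\rho$. Moreover, the pair $(\hat\mu,\hat\Sigma+\rho^2x_jx_j^\top/\|x_j\|^2)$ is within distance $\rho$ of the nominal pair, as one sees by adding independent Gaussian noise along $x_j$. The width computed with this pair is at least $\rho\|x_j\|/m(x_j)$. Applying the case $\rho=0$ to this pair gives $\sqrt R\ge\rho h/(1+\rho h)$. ∎

### A.2 Proofs of Section 3

*Proof of Theorem 3.1.* Let the corrected indices be $1,\dots,K$.

**Upper bound.** All $\mathbb Q\in\mathbb B$ induce the same $L^2$ inner product on affine functions of $\theta$. The set
$$\mathcal C_j=\{\theta\mapsto1-tz^\top\theta:\ t\ge0,\ \|z-x_j\|\le\Delta\}$$
is convex. For fixed $z$, the least squared norm over $t\ge0$ is $1/(1+r(z)^2)$ if $m(z)>0$, and $1$ otherwise. Hence, for $j\le K$, the element of least norm in $\mathcal C_j$ has the form $f_j'=1-t_j'x_j'^\top\theta$.

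Fix $\bar R>R$ and take certificates $f_j=1-t_jx_j^\top\theta$ of value at most $\bar R$ in Lemma 2.1. Since $f_j\in\mathcal C_j$, we have $\langle f_j',f_j-f_j'\rangle\ge0$, and so
$$\|2f_j'-f_j\|^2=\|f_j\|^2-4\langle f_j',f_j-f_j'\rangle\le\bar R .$$
Put $Y=\max_{j\le J}|f_j|$ and $U=\max_{j\le K}|2f_j'-f_j|$. Under each $\mathbb Q\in\mathbb B$, we have $\mathbb EY^2\le\bar R$ and $\mathbb EU^2\le K\bar R$. For $c>0$ and $j\le K$,
$$f_j'^2\le\frac{(Y+U)^2}4\le\frac{1+c}4Y^2+\frac{1+1/c}4U^2 .$$
If $c\ge3$, the right side also bounds $f_j^2$ for $j>K$. Lemma 2.1 now gives
$$R'\le\tfrac14\big(1+c+K+K/c\big)\bar R,$$
provided that $K=J$ or $c\ge3$. Take $c=\sqrt K$ in the first case of the theorem and $c=3$ in the second.

**Sharpness.** Work in $\mathbb R^{K+1}$ with basis $e_0,\dots,e_K$. Fix $s\in[0,1)$ and $\tau\in(0,1/2)$, and let
$$b_0=\sqrt{1-s^2}\,e_0+\frac s{\sqrt K}\sum_{j=1}^Ke_j,\qquad b_j=\tau(b_0+e_j)\quad(j\in[K]).$$
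For $\epsilon>0$, the matrix $A=[b_0,\epsilon b_1,\dots,\epsilon b_K]$ is invertible. With $\sigma>0$, set
$$\hat\mu=(1,\epsilon,\dots,\epsilon),\qquad\hat\Sigma=\sigma^2A^\top A,\qquad\Delta=1,$$
$$g_j=A^\top b_j-\|b_j\|^2\hat\mu,\qquad x_j=e_j+g_j/\|g_j\|\quad(j\in[K]).$$
Coordinate $0$ of $g_j$ equals $\tau(1-2\tau)(1+s/\sqrt K)>0$. Coordinate $j$ vanishes, and the others are $O(\epsilon)$. Thus $\|x_j\|=\sqrt2$, and $x_j\to e_j+e_0$ as $\epsilon\to0$. The standing assumptions hold for small $\epsilon$.

For $j>K$, let $x_j=x_1$. In an optimal solution of the semidefinite program of Bui et al. (2022), the blocks of these copies can be added to block $1$. This gives an optimal solution with $\lambda_j^\star=0$ for $j>K$, so their selection rule allows the choice $[K]$.

Every $z\ne e_j$ with $\|z-x_j\|\le1$ satisfies $g_j^\top z=g_j^\top(z-e_j)>0$. Hence
$$\|b_j\|^2m(z)<b_j^\top Az\le\|b_j\|\,\|Az\|,$$
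which means $r(z)<1/(\sigma\|b_j\|)=r(e_j)$. So $x_j'=e_j$ for $j\le K$.

Up to a common rotation, $a_j'=\sigma b_j$ for $j\le K$, and $a_j\to\sigma b_0$ for all $j$ as $\epsilon\to0$. In particular $N\to\sigma$. Apply (3) with $u_j=e_j$ for $j\le K$, with $u_{K+1}=e_0$ if $K<J$, and with all other $u_j=0$. This gives
$$\liminf_{\epsilon\to0}\frac{N'^2}{N^2}\ge\tau^2(\sqrt K+s)^2+\mathbf 1[K<J]\,(1-s^2).$$
The ratio $N'^2/N^2$ does not depend on $\sigma$. By Proposition 2.3, it is the limit of $R'/R$ as $\sigma\to0$. Finally, let $\tau\to1/2$. Let $s\to1$ if $K=J$, and $s\to\min\{1,\sqrt K/3\}$ otherwise. ∎

*Proof of Theorem 3.2.* Write points as $(z_0,z_*,z_1,\dots,z_K)$. Let
$$\delta=\frac1{3C},\qquad\epsilon=\frac1{12\sqrt K},\qquad\sigma=\frac{8C}{\sqrt K},\qquad\Delta=1,$$
$$\hat\mu=T(1,\epsilon,0),\qquad\hat\Sigma^{1/2}=T\sigma\operatorname{diag}(1,\delta\epsilon,\dots,\delta\epsilon),\qquad x_j=(1,9,9e_j).$$
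Then $a_j=\sigma(1,9\delta\epsilon,9\delta\epsilon e_j)/(1+9\epsilon)$. The first two coordinates form a common vector of norm less than $\sigma$. The remaining parts have width at most $9\delta\epsilon\sigma\sqrt K\le\sigma/4$. So $N<10C/\sqrt K$. Since $h\to0$ as $T\to\infty$, Proposition 2.3 gives the first claim for large $T$.

Let $z=x_j'$ be as in the second claim. The feasible point $(0,9,9e_j)$ has margin $1/(\sqrt2\sigma\delta)$. Therefore $\|a(z)\|\le\sqrt2C\sigma\delta<\sigma/2$. The first coordinate of $a(z)$ is $\sigma z_0/(z_0+\epsilon z_*)$, with $z_0\ge0$ and $8\le z_*\le10$. It follows that $z_0\le\epsilon z_*$ and $m(z)\le20T\epsilon$.

Put $\xi_j=-\sqrt K\,(0,0,e_j-\mathbf 1/K)$. Since $\|\xi_j\|\le\sqrt K$,
$$z^\top\xi_j\le-9\sqrt K(1-1/K)+\sqrt K\le-7.5\sqrt K .$$
Hence $\theta_j=\hat\mu+\hat\Sigma^{1/2}\xi_j$ satisfies $z^\top\theta_j\le T\epsilon(20-7.5\,\sigma\delta\sqrt K)=0$.

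The uniform distribution on $\theta_1,\dots,\theta_K$ has mean $\hat\mu$ and covariance at most $\hat\Sigma$. It is supported on the failure set of the corrected plan. Any quadratic $q$ that dominates the indicator of this set is nonnegative, hence convex. Its expectation under the nominal moments is therefore at least its expectation under this distribution, which is at least $1$. Theorem A.1 gives $R'=1$. ∎

### A.3 Proofs of Section 4

For a real matrix $\Phi$, let $\gamma_2(\Phi)$ be the least value of $\max_j\|p_j\|\max_i\|q_i\|$ over factorizations $\Phi_{ji}=p_j^\top q_i$. This is the usual factorization norm. It is unchanged by transposition and by repeating rows or columns.

**Lemma A.2 (Diagonal multipliers).** If $A_j=\operatorname{diag}(\Phi_{j1},\dots,\Phi_{jd})$ in a common orthonormal basis, then $N(\{A_jv_j\})\le\gamma_2(\Phi)\,N(\{v_j\})$.

*Proof.* Take $p_j,q_i\in\mathbb R^L$ with $\|p_j\|\le\gamma_2(\Phi)$ and $\|q_i\|\le1$. Put $D_\ell=\operatorname{diag}(q_{1\ell},\dots,q_{d\ell})$. Then $A_j=\sum_\ell p_{j\ell}D_\ell$ and $\sum_\ell D_\ell^2\preceq I$. By Cauchy–Schwarz,
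$$\mathbb E\max_j(\zeta^\top A_jv_j)^2\le\gamma_2(\Phi)^2\sum_\ell\mathbb E\max_j(v_j^\top D_\ell\zeta)^2=\gamma_2(\Phi)^2\,\mathbb E\max_j(v_j^\top\bar\zeta)^2 .$$
Here $\bar\zeta=\sqrt L\,D_\ell\zeta$ for an independent uniform index $\ell$, and $\mathbb E\bar\zeta\bar\zeta^\top\preceq I$. ∎

We recall the square-root factorization of the triangular matrix (Bennett, 1977; Fichtenberger et al., 2023). The coefficients $c_\ell=4^{-\ell}\binom{2\ell}\ell$ of $(1-z)^{-1/2}$ satisfy $\sum_{\ell=i}^kc_{k-\ell}c_{\ell-i}=1$ for $i\le k$. They also satisfy $c_\ell^2\le1/(\pi\ell)$ for $\ell\ge1$. Therefore
$$\gamma_2\big((\mathbf 1[i\le k])_{0\le k,i\le n}\big)\le\sum_{\ell=0}^nc_\ell^2\le1+\frac{1+\ln n}\pi. \tag{4}$$

For $\nu\in[0,\infty]$ and $s\ge0$, put $F_\nu(s)=\nu/(\nu+s)$, with $F_\infty=1$ and $F_0(0)=1$.

**Lemma A.3 (Ridge filters).** Let $S\succeq0$ be a $d\times d$ matrix whose nonzero eigenvalues are within a factor $\kappa$ of each other. If at most $K$ of the $\nu_j$ are finite, then $N(\{F_{\nu_j}(S)v_j\})\le\Gamma\,N(\{v_j\})$.

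*Proof.* Let $s_1\le\dots\le s_d$ be the eigenvalues. By Lemma A.2, it suffices to bound $\gamma_2(\Phi)$ for $\Phi_{ji}=F_{\nu_j}(s_i)$.

Each row is nonincreasing with entries in $[0,1]$. It is thus a convex combination of zero and the rows of the triangular matrix, so (4) bounds $\gamma_2(\Phi)$ with $n=d$. There are also at most $K+1$ distinct rows, and each column is monotone in $\nu_j$. The same argument for the transpose gives (4) with $n=K$.

For the bound in $\kappa$, put $L=\ln\kappa$. The columns with $s_i=0$ are constant and add at most $1$. After rescaling $S$ and the $\nu_j$, the other eigenvalues are $e^{l_i}$ with $|l_i|\le L/2$. By continuity, we may assume $\nu_j=e^{u_j}$ with $u_j$ real. We use the classical integral
$$\Phi_{ji}=\frac12+\frac12\tanh\frac{u_j-l_i}2=\frac12+\int_0^\infty\frac{\sin t(u_j-l_i)}{\sinh\pi t}\,dt,$$
which we split at $t_0=1/(1+L)$.

The number $\sin t(u_j-l_i)$ is an inner product of two planar unit vectors, one depending on $j$ and one on $i$. The range $t\ge t_0$ therefore contributes at most
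$$\int_{t_0}^\infty\frac{dt}{\sinh\pi t}=\frac1\pi\ln\coth\frac{\pi t_0}2\le\frac1\pi\ln\big(2(1+L)\big).$$

For $t<t_0$, write
$$\sin t(u_j-l_i)=\sin tu_j+\big[\sin tu_j\,(\cos tl_i-1)-\cos tu_j\,\sin tl_i\big].$$
The bracket has factorization norm at most $tL/2$, so its integral contributes at most $1/(2\pi)$. The integral of the first term depends only on $j$. Since $1/\sinh\pi t$ decreases, the absolute value of this integral is at most that over the first half-period, which is at most $\int_0^{\pi/|u_j|}(|u_j|/\pi)\,dt=1$.

Adding the contributions gives
$$\gamma_2(\Phi)\le\frac52+\frac1{2\pi}+\frac{\ln2}\pi+\frac{\ln(1+L)}\pi\le3+\frac{\ln(1+L)}\pi .\qquad∎$$

*Proof of Theorem 4.1.* Set $\eta=1$ in the first two parts.

**Two formulas for a corrected counterfactual.** Let $x'$ be any of the three corrections of $x$. Write $a=a(x)$, $a'=a(x')$ and $\beta=m(x)/m(x')\in(0,1/\eta]$. The objective $r$ is differentiable on the ball, and $x$ is a Slater point. The necessary optimality conditions therefore give $\nu\ge0$ and $c\in\mathbb R$ with
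$$\hat\Sigma x'+\nu(x'-x)=c\,m(x')\,\hat\mu. \tag{5}$$
If $\beta\ne1$, no score constraint is active, and the gradient of $r$ gives $c=\|a'\|^2\le\|a\|^2$.

Let $\Pi$ be the orthogonal projection onto $\hat\mu^\perp$, and define
$$S=\hat\Sigma^{1/2}\Pi\hat\Sigma^{1/2},\qquad w=\hat\Sigma^{-1/2}\hat\mu,\qquad b=\frac{\hat\Sigma^{1/2}\hat\mu}{\|\hat\mu\|^2},\qquad G_\nu=I-F_\nu(\hat\Sigma).$$
The nonzero eigenvalues of $S$ are those of $\Pi\hat\Sigma\Pi$. Hence Lemma A.3 applies to both $S$ and $\hat\Sigma$. Also, $\ker S$ is spanned by $w$, and $w^\top a=w^\top a'=w^\top b=1$.

Multiplying (5) by $\hat\Sigma^{1/2}/m(x')$ gives $(\hat\Sigma+\nu I)a'=\nu\beta a+c\hat\Sigma w$, that is,
$$a'=\beta F_\nu(\hat\Sigma)a+c\,G_\nu w. \tag{6}$$
Multiplying it by $\hat\Sigma^{1/2}\Pi/m(x')$ instead gives $(S+\nu I)a'=\nu(\beta a+(1-\beta)b)$, and so
$$a'=\beta F_\nu(S)a+(1-\beta)F_\nu(S)b. \tag{7}$$
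For $\nu=0$, equation (7) holds because both sides lie in $\ker S$ and have inner product $1$ with $w$. Uncorrected counterfactuals satisfy (7) with $\nu=\infty$ and $\beta=1$.

**Part 1.** Here all $\beta_j=1$, so (7) and Lemma A.3 give $N'\le\Gamma N$. Since $\Delta<\|x_j\|$, we have $h'\le2h$. Apply (2) with $\Lambda=\Gamma+2$.

**Parts 2 and 3.** We first show that the vectors in the last terms of (6) and (7) cannot both be large. For finite $\nu$, let $p=F_\nu(S)b$. We have $(S+\nu I)p=\nu b$ and $S=\hat\Sigma-\|\hat\mu\|^2bb^\top$. Thus $(\hat\Sigma+\nu I)p$ is a multiple of $b$, hence of $\hat\Sigma w$, and $p$ is a multiple of $G_\nu w$. Since $w^\top p=1$, we get $p=G_\nu w/(w^\top G_\nu w)$. From $G_\nu\succeq G_\nu^2$ we conclude that
$$\|F_\nu(S)b\|\,\|G_\nu w\|\le1. \tag{8}$$
Split the indices with $\beta_j\ne1$ into the set $\mathcal I_1$ where $\|G_{\nu_j}w\|\le1/N$ and the remaining set $\mathcal I_2$. An empty set contributes nothing below.

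Let $\nu_-$ be the least $\nu_j$ on $\mathcal I_1$. For $j\in\mathcal I_1$,
$$G_{\nu_j}w=\big(I-\tau_jF_{\nu_j}(\hat\Sigma)\big)G_{\nu_-}w,\qquad\tau_j=1-\nu_-/\nu_j\in[0,1],$$
where $0/0=1$. By Lemma A.3, these vectors have width at most $(1+\Gamma)/N$. Since $0\le c_j\le N^2$, formula (6) gives
$$N(\{a_j'\}_{j\in\mathcal I_1})\le\Gamma N/\eta+(1+\Gamma)N\le(2\Gamma+1)N/\eta .$$

Let $\nu_+$ be the greatest $\nu_j$ on $\mathcal I_2$. For $j\in\mathcal I_2$,
$$F_{\nu_j}(S)b=\big(\tau_jI+(1-\tau_j)F_{\nu_j}(S)\big)F_{\nu_+}(S)b,\qquad\tau_j=\nu_j/\nu_+\in[0,1].$$
By (8) and Lemma A.3, these vectors have width at most $(1+\Gamma)N$. Since $|1-\beta_j|\le1/\eta$, formula (7) gives
$$N(\{a_j'\}_{j\notin\mathcal I_1})\le(2\Gamma+1)N/\eta .$$

Combining the two families and using $\Gamma\ge3$, we obtain
$$N'\le\sqrt2\,(2\Gamma+1)N/\eta\le(3\Gamma+1)N/\eta .$$
Finally, $h'\le2h/\eta$. Apply (2) with $\Lambda=(3\Gamma+3)/\eta$. ∎

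*Proof of Theorem 4.3.* We fix the moments and choose the plan at random.

**Construction.** The coordinates consist of a coordinate $0$ and $n$ blocks of size $M+B$, so $d=1+n(M+B)\le2K$. Put
$$\omega=4n(B+1),\qquad s_i=\omega^{2(n+1-i)},\qquad t_k=\frac{s_k}\omega,\qquad\sigma=\frac1{n\sqrt K},\qquad T=1+\frac{2\rho}\sigma,$$
$$\hat\mu=Te_0,\qquad\hat\Sigma^{1/2}=T\sigma\operatorname{diag}(\sqrt n,s_1I,\dots,s_nI),\qquad\Delta=1 .$$
Then $\ln\kappa\le4n\ln\omega=O(n\ln n)$.

Independently for each $i$, choose a uniformly random injection $p_i$ from $[M]$ into the coordinates of block $i$. Call its values *private*. Let $\mathcal S_i$ be the set of the other $B$ coordinates of the block, which we call *shared*. For $k\in[n]$ and $\ell\in[M]$, define
$$y_i^{k\ell}=e_{p_i(\ell)}+\mathbf 1[i\le k]\,\mathbf 1_{\mathcal S_i},\qquad x_{k\ell}=t_k\big(1,\ y_1^{k\ell}/s_1,\dots,y_n^{k\ell}/s_n\big).$$
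These $K$ points satisfy the standing assumptions, and
$$a(x_{k\ell})=\sigma\big(\sqrt n,\ y_1^{k\ell},\dots,y_n^{k\ell}\big).$$
Also $h\le2/T$, so $\rho h\le\sigma$.

**Risk before the correction.** Split the vectors $a(x_{k\ell})/\sigma$ into three parts.

- Coordinate $0$ has width $\sqrt n=o(\sqrt K)$.
- The private parts are $M$ orthogonal vectors of norm $\sqrt n$. By subadditivity and (3), their width is exactly $\sqrt K$.
- The shared parts are truncations of one vector of norm $\sqrt{nB}$. By Lemma A.2 and (4), their width is $O(\sqrt{nB}\ln n)=o(\sqrt K)$.

By Proposition 2.3, for every choice of the injections,
$$\sqrt R=(1+o(1))\,\sigma\sqrt K. \tag{9}$$

**What an effective rule must do.** Fix $(k,\ell)$ and let $z$ be the output of the rule. Then $|z_0-t_k|\le1$ and
$$a(z)=\sigma(\sqrt n,y_1',\dots,y_n'),$$
where $y_i'$ is block $i$ of $z$ multiplied by $s_i/z_0$.

The rule can hardly change the blocks $i>k$. Indeed, $s_i\le t_k/\omega$ and $t_k\ge\omega$, so
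$$y_i'(p_i(\ell))\ge\frac{t_k-s_i}{t_k+1}\ge1-\frac2\omega\qquad(i>k). \tag{10}$$

On the other hand, setting all blocks $i\le k$ to zero moves $x_{k\ell}$ by at most $\sqrt{n(B+1)}/\omega\le1$ and preserves its score. Hence $r^{=}(x_{k\ell})\ge1/(\sigma\sqrt{2n-k})$. Effectiveness gives $n+\sum_i\|y_i'\|^2\le C^2(2n-k)$. Together with (10), this yields
$$\sum_{i\le k}\|y_i'\|^2\le(C^2-1)(2n-k)+\frac{4(n-k)}\omega\le B+1. \tag{11}$$

For $i\le k$, the input $x_{k\ell}$ reveals only the set $\mathcal S_i\cup\{p_i(\ell)\}$ in block $i$. The blocks are independent, so given this input, $p_i(\ell)$ is uniform on that set of $B+1$ coordinates. The output is determined by the input. By Cauchy–Schwarz,
$$\Big|\mathbb E\big[y_i'(p_i(\ell))\,\big|\,x_{k\ell}\big]\Big|\le\frac{\|y_i'\|}{\sqrt{B+1}}\qquad(i\le k). \tag{12}$$

**Risk after the correction.** Let $H$ be the $n\times n$ matrix with $H_{ik}=1/(\pi(i-k))$ for $i\ne k$ and zero diagonal. Hilbert's inequality states that its operator norm is at most $1$ (see Montgomery & Vaughan, 1974). Define
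$$u_{k\ell}=\sum_{i=1}^nH_{ik}\,e_{p_i(\ell)} .$$
Different values of $\ell$ use disjoint coordinates, and $HH^\top\preceq I$. Thus $\sum_{k,\ell}u_{k\ell}u_{k\ell}^\top\preceq I$.

Each column of $H$ has norm at most $1$. By (11), (12) and Cauchy–Schwarz, the blocks $i\le k$ contribute at least $-\sigma$ to $\mathbb E\,u_{k\ell}^\top a(x_{k\ell}')$. Using (10) for the other blocks, we get
$$\frac1\sigma\,\mathbb E\,u_{k\ell}^\top a(x_{k\ell}')\ge\frac{1-2/\omega}\pi\sum_{i=1}^{n-k}\frac1i-1 .$$
The average over $k\in[n]$ of the harmonic sum equals $\sum_{i\le n}1/i-1\ge\ln n-1$. Therefore some choice of the injections satisfies
$$\frac1K\sum_{k,\ell}u_{k\ell}^\top a(x_{k\ell}')\ge(1-o(1))\,\sigma\,\frac{\ln n}\pi .$$
By (3) and Cauchy–Schwarz, $N'\ge(1-o(1))\,\sigma\sqrt K\,\pi^{-1}\ln n$. The right side tends to zero, so Proposition 2.3 gives the same asymptotic lower bound for $\sqrt{R'}$. Comparing with (9) proves the bound on the loss.

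**A coordinated correction.** Set only the shared coordinates of each $x_{k\ell}$ to zero. This is a move of length at most $1$, and it does not increase $h$. The resulting margin is $1/(\sigma\sqrt{2n})$, while no point of the ball has margin above $1/(\sigma\sqrt n)$. The resulting width is at most $\sigma(\sqrt n+\sqrt K)$. By Proposition 2.3 and (9), the loss is at most $1+o(1)$. ∎

*Proof of Corollary 4.4.* The upper bounds follow from the first part of Theorem 4.1, because a $1$-effective rule is also $C$-effective.

For the lower bounds, let $D=\min\{K,d,\ln\kappa\}$ if $C=1$, and $D=\min\{\sqrt K,\sqrt d,\ln\kappa\}$ if $C>1$. Apply Theorem 4.3 with $n=\lfloor D/\ln^4D\rfloor$. The size and dimension of the instance are $O(n\ln^3n)=o(D)$ in the first case and $O(n^2\ln^3n)=o(D^2)$ in the second. The logarithm of its condition number is $O(n\ln n)=o(D)$. The instance is therefore admissible for large $D$, and $\ln n=(1-o(1))\ln D$. ∎
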